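# Learning to Control Fully Actuated Linear Systems with a Whole Model, Half a Model, or One Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits a deterministic controller must remember between time steps to stabilize an unknown linear system on a single trajectory. The state is observed, the input matrix is known and has full row rank, and the noise is adversarial. The $n\times n$ transition matrix is unknown apart from a bound $M\ge2$ on its norm.

One bit suffices, and zero bits do not. A time-invariant controller with two memory states makes every such system exponentially input-to-state stable, with gain $(nM)^{O(n^3)}$. It keeps what it learns in the state of the plant.

We then determine how memory trades against accuracy when the noise bound is known. Let $n\to\infty$ and $M\ge n$, and require a steady-state noise gain of at most $M^\gamma$, where $M^\gamma$ exceeds an absolute constant. The least memory is $(1+o(1))n^2\log_2M$ bits, the size of a model, if $\gamma\to0$. It is asymptotically half of that if $1\ll\gamma\ll n$, and a vanishing fraction of it if $\gamma\gg n$. It is exactly one bit if $\gamma\ge Cn^2$, for an absolute constant $C$.

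## 1 Introduction

*Every good regulator of a system must be a model of that system.* - Roger Conant and W. Ross Ashby

The paper *Learning to Control on the Fly* (Anonymous, n.d.) aims to stabilize an unknown linear system without a training phase, an initial stabilizing policy, or an estimate of the system parameters. Its algorithm runs the ellipsoid method on the feedback gain. In the fully actuated case, however, a nearly deadbeat gain is a model: if $A+BK$ is small, then $-BK$ estimates $A$. The ellipsoid takes on the order of $n^4$ further numbers. The question behind that paper therefore remains. Can a controller learn to control without holding a model in any form?

We make the question independent of parameterization by counting the bits that the controller carries from one step to the next. A model accurate to constant spectral error takes $n^2\log_2M+O(n^2)$ bits. How much of this is needed depends on how much noise amplification is allowed.

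**Related Work:**

Chen & Hazan (2021) control unknown controllable systems by identifying them with rapidly growing inputs, and prove that an exponential start-up cost is unavoidable. Chen et al. (2021) obtain $\ell_2$-gain $(nM)^{O(n)}$ for well-conditioned fully actuated systems, even with an unknown input matrix. Ho et al. (2021) chase models consistent with the data, and Ho (2026) finds the exact minimax peak in the scalar case. These controllers store a model or a set of models. We borrow the growing probes of Chen & Hazan, and our main lower bound turns their Gaussian argument into a large-deviation estimate.

Universal switching controllers search through a list of gains (Mårtensson, 1985; Fu & Barmish, 1986; Anderson et al., 2000). They need very few variables, but the list index may hold as many bits as a model. Likewise, Yao (2026) stabilizes scalar nonlinear systems with six stored records, which are real-valued. Berger et al. (2025) handle an unknown control direction by feedback that is static but depends on time. Zeng et al. (2026) show that linear dynamic feedback co-stabilizes more plants than linear static feedback. Ran-Milo et al. (2026) give a memory-efficient predictor and leave control open.

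Data-rate theorems (Nair & Evans, 2004) restrict the channel from sensor to controller. Our controller sees the state exactly, so they do not apply. Signalling through a plant goes back to Witsenhausen (1968), and policies that write to their environment appear in Peshkin et al. (1999). The difficulty here is that the storage medium is the unknown unstable plant itself, and writing to it enlarges the state that must be driven to zero. We know of no earlier stabilizer for this class whose number of memory states is independent of $n$ and $M$, and of no earlier sharp memory bounds for the problem.

**Major Contributions:**

All results concern the setting of Section 2: an observed state, a known input matrix of full row rank, and a known bound $\|A\|\le M$.

1) A one-bit controller achieves exponential input-to-state stability without knowing the noise level (Theorem 3.3). No deterministic time-invariant controller without memory has finite steady-state gain (Proposition 3.5). If the noise bound is known and the initial state lies within it, a static nonlinear feedback keeps every admissible plant bounded (Theorem 3.4).

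2) For a known noise bound, $n\to\infty$ and $M\ge n$, we find the least memory that achieves steady-state gain $M^\gamma$ (Theorem 4.5).

| Allowed gain $M^\gamma$ | Least memory in bits |
|---|---|
| $\gamma\to0$, gain above an absolute constant | $(1+o(1))\,n^2\log_2M$ |
| $1\ll\gamma\ll n$ | $(\tfrac12+o(1))\,n^2\log_2M$ |
| $\gamma\gg n$ | $o(n^2\log M)$ |
| $\gamma\ge Cn^2$ | exactly $1$ |

The lower bounds in the first two rows hold for arbitrary nonlinear controllers, including those that write to the plant or have a free clock. They also show that the one-bit controller's gain must be exponentially large.

## 2 Preliminaries

The environment is $x_{t+1}=Ax_t+Bu_t+w_{t+1}$, with $x_t\in\mathbb R^n$ and $n\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

**Assumption 1:** The controller observes $x_t$.

**Assumption 2:** $B$ is known and has full row rank. The matrix $A$ is unknown and lies in $\mathcal B_M=\{A:\|A\|\le M\}$, where $M\ge2$ is known.

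Full row rank is the condition under which $\|A+BK\|$ can be made arbitrarily small for every $A$, which is what Anonymous (n.d.) assumes of its plant. Applying a right inverse of $B$ reduces the system to
$$x_{t+1}=Ax_t+u_t+w_{t+1}.\tag{1}$$

A **controller** consists of a finite set $Q$, an initial element $q_0$, and a Borel map
$$(u_t,q_{t+1})=\pi(q_t,x_t).$$
It uses $S=\log_2|Q|$ bits. The map cannot depend on $A$. Clocks and stored observations must be part of $q_t$. Computation within a step is not counted.

Given a noise bound $\epsilon>0$, the controller has **steady-state gain** at most $G\ge1$ if
$$\limsup_{t\to\infty}\|x_t\|\le G\epsilon$$
for every $A\in\mathcal B_M$, every $x_0$, and every noise sequence with $\|w_t\|\le\epsilon$. Let $S^*(n,M,G)$ be the least memory of such a controller. Here $\pi$ may depend on $\epsilon$, so we rescale to $\epsilon=1$.

Constants in $O(\cdot)$ are absolute, and $C_k$ denotes a constant depending only on $k$.

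## 3 The Proposed Algorithm: Learning to Control with One Bit

A large input overwrites the leading digits of the state, so it can carry a message to the next step. This lets the controller assemble an estimate $\hat A$ inside the plant. The state is then enormous, and $\hat A$ is far too coarse to cancel it.

The remedy is to repeat one message with geometrically growing amplitude. The state keeps growing, but it converges to a trajectory on which $Ax$ can be computed from $x$ exactly. One input then cancels it.

### 3.1 The Code Preliminaries

In this section $|\cdot|$ is the maximum norm on vectors and the induced norm on matrices.

**The constants:** Let $\beta$ be the least power of $4$ with $\beta\ge16nM$. Thus $\beta\ge64$ and $|A|\le\beta/16$. Put
$$h=\beta^{-(3n+3)},\qquad \Lambda=2\beta/h.$$
Then $\Lambda\le\beta^{3n+5}$, and $\Lambda=2^\nu$ with $\nu$ odd. Let $P$ be the least power of two with $P\ge5(n+2)^2$.

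**The clock:** A *scale* is a number $r=2^s$ with $s\in\mathbb Z$. Its *phase* is the unique $j\in\{0,\dots,P-1\}$ with $j\nu\equiv s\pmod P$. Multiplication by $\Lambda$ advances the phase by one, and multiplication by $2^{\pm P}$ preserves it.

**The messages:** A message is a matrix $\hat A$ with entries in the grid $\beta^{-2}\mathbb Z\cap[-2M,2M]$, so $|\hat A|\le\beta/8$. The grid has at most $\beta^3$ points. Each row of $\hat A$ is therefore encoded by an integer in $[0,\beta^{3n})$. Let $d(\hat A)$ be the vector of these integers, and define
$$c_j(\hat A)=e_{\min(j+1,n)}+h\,d(\hat A).$$
The first term is a probe. The second has norm at most $\beta^{-3}$.

**The cells:** For a scale $r$ of phase $j$, the *cell* $(r,\hat A)$ is
$$\{x:\ |x-r\,c_j(\hat A)|<rh/2\}.$$
Every $x$ in this cell satisfies $0.9r\le|x|\le1.1r$, which determines $r$. Rounding $x/(rh)$ to an integer vector then determines $\hat A$. Hence the cells are disjoint and can be decoded from $x$.

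### 3.2 Learning to Control with One Bit

**Alg: One-Bit Control** $(n,M)$. Given the bit $q$ and the state $x$:

- If $q=0$ or $x$ lies in no cell:
  - **Restart.** If $x=0$, play $u=0$. Otherwise let $r$ be the least scale of phase $0$ with $r\ge\Lambda|x|$, and play $u=r\,c_0(0)$. Set $q=1$.
- Else decode $(r,\hat A)$, let $j$ be the phase of $r$, and put $c=c_j(\hat A)$:
  - **Identify**, if $j\le n$. When $j\ge1$, replace column $j$ of $\hat A$ by $\Lambda(x/r-c)$ rounded to the grid. Play $u=\Lambda r\,c_{j+1}(\hat A)$ with the updated message.
  - **Hold**, if $n<j<P-1$. Play $u=-\hat Ax+\Lambda rc$.
  - **Release**, if $j=P-1$. Play $u=-\hat Ax-\Lambda(x-rc)$ and set $q=0$.

A step takes $\mathrm{poly}(n,\log M)$ arithmetic, rounding and exponent-extraction operations. The bit forces a restart after every release. This prevents a state that accidentally looks like a message from trapping the controller.

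### 3.3 The Analysis of the Algorithm

Call a time $t\ge1$ *quiet* if $|w_t|<\beta^{-3}|x_{t-1}|$. Put $D=2^{P+1}\Lambda$. A restart has $r<2^P\Lambda|x|$, and inside a cell $r\le|x|/0.9$. The formulas for $u$ then give
$$|u_t|\le D|x_t|,\qquad |x_{t+1}|\le D|x_t|+|w_{t+1}|.\tag{2}$$
If $t+1$ is quiet, they also give
$$|x_{t+1}|\le\begin{cases}D|x_t|&\text{after a restart},\\2\Lambda|x_t|&\text{after any other step}.\end{cases}\tag{3}$$

**Lemma 3.1.** *If step $t$ is not a release and $t+1$ is quiet, then $x_{t+1}$ lies in the cell being written. This is $(r,0)$ for a restart, and $(\Lambda r,\hat A)$ with the updated message otherwise. If a restart at time $\tau$ is followed by $n+2$ quiet times, then $x_{\tau+n+2}$ has phase $n+1$ and its message satisfies $|A-\hat A|\le1/\beta$.*

*Proof.* After a restart, the distance to the center of the cell is at most $(\beta/16+1)r/\Lambda<\beta r/\Lambda=rh/2$. After an identify or hold step, it is at most
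$$(|A|+|\hat A|+1)\,1.1r<\beta r=\Lambda rh/2.$$

Now consider the state $x$ of phase $j\in\{1,\dots,n\}$ after the restart. Its predecessor $x^-$ has scale $r^-=r/\Lambda$ and satisfies $|x^-/r^--e_j|\le2\beta^{-3}$. Since $x=rc+Ax^-+w$,
$$|\Lambda(x/r-c)-Ae_j|\le\tfrac{\beta}{16}\cdot2\beta^{-3}+1.1\beta^{-3}<\tfrac12\beta^{-2}.$$
After rounding, each entry has error at most $\beta^{-2}$. Thus $|A-\hat A|\le n\beta^{-2}\le1/\beta$. □

**Lemma 3.2.** *Let $H=P-n-2$. Suppose that $q_\sigma=1$, that $x_\sigma$ lies in a cell $(r,\hat A)$ of phase $n+1$, and that $|A-\hat A|\le1/\beta$. If $\sigma+1,\dots,\sigma+H$ are quiet, then step $\sigma+H$ is a release and*
$$|x_{\sigma+H+1}|\le2\beta^{1-H}r+3\Lambda\max_{\sigma<s\le\sigma+H+1}|w_s|.$$

*Proof.* By Lemma 3.1 there are $H$ hold steps. They use one codeword $c$ and the scales $r_t=\Lambda^{t-\sigma}r$. Put $E=A-\hat A$ and
$$z_t=(\Lambda I-E)x_t-\Lambda r_tc.$$
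A hold step gives $x_{t+1}=Ex_t+\Lambda r_tc+w_{t+1}$. Substitution yields
$$z_{t+1}=Ez_t+(\Lambda I-E)w_{t+1}.\tag{4}$$
Thus $z_t$ contracts up to noise while $x_t$ grows. Initially,
$$|z_\sigma|\le\Lambda rh/2+1.1r/\beta\le2\beta r.$$
The release at $t=\sigma+H$ gives
$$x_{t+1}=Ex_t-\Lambda(x_t-r_tc)+w_{t+1}=-z_t+w_{t+1}.$$
Iterating (4) with $|E|\le1/\beta$ proves the bound. □

**Theorem 3.3.** *Under Assumptions 1 and 2 there is $\Gamma=(nM)^{O(n^3)}$ such that, for every initial bit, initial state and noise sequence, the algorithm satisfies*
$$\|x_t\|\le\Gamma\max\Big\{2^{-t}\|x_0\|,\ \max_{1\le s\le t}2^{-(t-s)}\|w_s\|\Big\}\qquad(t\ge0).$$

*Proof.* Fix $t$ and put
$$w_0=x_0,\qquad W=\max_{0\le s\le t}2^{s-t}|w_s|,\qquad y_s=2^{s-t}|x_s|.$$
Let $t_0\le t$ be the last time that is not quiet, counting $0$ as not quiet. If $t_0\ge1$, then $|x_{t_0-1}|\le\beta^3|w_{t_0}|$. In either case, (2) gives $y_{t_0}\le2D\beta^3W$.

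All times in $(t_0,t]$ are quiet. By Lemma 3.1, each identify or hold step in this interval advances the phase. A release forces a restart. So at most $P$ consecutive steps are not restarts, and successive restarts $\tau<\tau'$ in $[t_0,t]$ satisfy $\tau'=\tau+P+1$.

In such a cycle, the scale at phase $n+1$ is less than $2^P\Lambda^{n+2}|x_\tau|$. The choice of $P$ gives
$$H-1\ge(n+2)(3n+5)+\tfrac P3+\tfrac12.$$
Since $\beta\ge2^6$, it follows that $\beta^{H-1}\ge2^{2P+3}\Lambda^{n+2}$. Lemmas 3.1 and 3.2 now give
$$|x_{\tau'}|\le2^{-P-2}|x_\tau|+3\Lambda\max_{\tau<s\le\tau'}|w_s|,$$
and hence $y_{\tau'}\le\frac12y_\tau+3DW$.

By (3), $y$ grows by a factor of at most $(4\Lambda)^P$ before the first restart in $[t_0,t]$, or up to time $t$ if there is none. It grows by at most $2D(4\Lambda)^P$ after the last restart. Therefore
$$|x_t|=y_t\le2D(4\Lambda)^P\big(2D\beta^3(4\Lambda)^P+6D\big)W=\beta^{O(n^3)}W.$$
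Changing norms costs a factor $\sqrt n$. □

Together with (2), the theorem bounds the cumulative quadratic cost of (1) by
$$(nM)^{O(n^3)}\Big(\|x_0\|^2+\sum_t\|w_t\|^2\Big).$$
In particular, regret over $T$ steps is bounded independently of $T$ when $\epsilon=O(T^{-1/2})$. This is the regime of constant regret considered by Anonymous (n.d.).

The algorithm also does not depend on infinitely precise measurements. An observation $x_t+v_t$ obeys (1) with noise $w_{t+1}+v_{t+1}-Av_t$, so Theorem 3.3 applies to it.

When the noise bound is known, the message never needs to be erased.

**Theorem 3.4.** *Under Assumptions 1 and 2, with $\|w_t\|\le1$, a one-bit controller has steady-state gain $(nM)^{O(n^2)}$. Moreover, one static feedback $u=g(x)$ gives $\sup_t\|x_t\|\le(nM)^{O(n^2)}$ for all $A\in\mathcal B_M$ and all $\|x_0\|\le1$.*

*Proof.* Now let $P$ be the least power of two with $P\ge5(n+2)$. The proofs of Lemmas 3.1 and 3.2 are unaffected. Start with $q_0=0$ and make two changes.

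- A restart, also at $x=0$, uses the least scale of phase $0$ with $r\ge\Lambda\max(|x|,\Lambda)$.
- A release leaves $q=1$ and adds $r'c$ to its input. Here $r_*=r/\Lambda^H$, and $r'=2^{-P}r_*$ if this is at least $\Lambda^2$; otherwise $r'=r_*$.

We claim that every $x_t$ with $t\ge1$ lies in a cell of scale at least $\Lambda^2$. The first write has error at most $\beta r/(16\Lambda)+1<rh/2$. While the claim holds, the following time is quiet, so Lemma 3.1 covers the identify and hold steps.

For a release, the new choice of $P$ gives $H-1\ge3n+3+(P+3)/6$. By Lemma 3.2, the next state is within
$$2\beta^{1-H}r_*+3\Lambda<r'h/4+r'h/4$$
of $r'c$. It therefore lies in the cell $(r',\hat A)$, which has phase $n+1$ and the same accurate message. This proves the claim.

The scale $r_*$ falls by a factor $2^P$ per cycle until $r_*<2^P\Lambda^2$. From then on, $|x_t|\le2^{P+1}\Lambda^{P+2}=\beta^{O(n^2)}$.

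If $\|x_0\|\le1$, the first scale is below $2^P\Lambda^2$, and the same bound holds at all times. The condition $|x_t|\le1$ then holds only at $t=0$, so it can replace the test $q=0$. □

**Proposition 3.5.** *No controller with $|Q|=1$ has finite steady-state gain.*

*Proof.* Let $u=g(x)$ and take zero noise. Suppose there are arbitrarily large $x$ with $\|x-g(x)\|\le M\|x\|$. Each is a fixed point for the admissible matrix $A=(x-g(x))x^\top/\|x\|^2$. Otherwise, $\|g(x)\|>(M-1)\|x\|\ge\|x\|$ for all large $x$. Then for $A=0$, a large initial state never decreases in norm. □

## 4 Less Gain, More Memory and Less Memory, More Gain

Auxiliary notation in this section is local to each subsection.

### 4.1 What a Controller Must Remember

**Theorem 4.1.** *Every controller with steady-state gain at most $G$ satisfies*
$$S\ge n^2\log_2\frac{M}{8G}-n\log_2(5G),\tag{5}$$
$$S\ge\frac{(n-1)^2}{2}\log_2\frac{M}{11}-n\log_2(36nG^2).\tag{6}$$
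*Both bounds remain true if $\pi$ may depend on $t$.*

*Proof.* A *configuration* at time $t$ is a pair $(q_t,\bar x_t)$, where $\bar x_t=Ax_{t-1}+u_{t-1}$ is the state before noise is added. Call it *safe for $A$* if every continuation of the noise keeps $\|x_s\|\le2G$ for all $s\ge t$.

Some configuration reachable from $x_0=0$ is safe. Otherwise we could repeatedly extend the noise sequence so that the state exceeds $2G$ infinitely often. Successors of a safe configuration are safe. Hence each $A\in\mathcal B_M$ has a safe configuration at every sufficiently large time, and there $\|\bar x_t\|\le2G$.

*Proof of (5).* By volume comparison, $\mathcal B_M$ contains at least $(M/8G)^{n^2}$ matrices at pairwise distances greater than $8G$. Choose safe configurations for them at a common time.

Suppose two of them, $A$ and $A'$, have the same $q$ and $\|\bar x-\bar x'\|\le1$. Noise can take either plant to any $x$ within $1/2$ of $(\bar x+\bar x')/2$, and the controller then plays the same input. Safety gives $\|(A-A')x\|\le4G$ throughout this ball. Subtracting antipodal points gives $\|A-A'\|\le8G$, a contradiction.

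Thus each $q$ serves at most $(1+4G)^n\le(5G)^n$ of the matrices, which proves (5).

*Proof of (6).* Let $\mathcal N$ be a maximal $1/2$-separated subset of $\{y:\|y\|\ge1/2\}$. Every point of $\mathbb R^n$ is within distance $1$ of $\mathcal N$. At most $(9G)^n$ points of $\mathcal N$ have norm at most $2G$.

For such a point $y$, run the noiseless closed loop from $(q,y)$ at time $t$, with states $y_1=y,y_2,\dots,y_n$. Let $\mathcal A(t,q,y)$ be the set of matrices for which all these states have norm at most $2G$. Noise can move a safe configuration onto $\mathcal N$. Hence each $A\in\mathcal B_M$ lies in $\bigcup_{q,y}\mathcal A(t,q,y)$ for all large $t$.

Give $A$ independent $N(0,\sigma^2/n)$ entries, with $\sigma=M/4$. The standard bound $\mathbb E\|A\|\le2\sigma$ (Davidson & Szarek, 2001) gives $\Pr(A\in\mathcal B_M)\ge1/2$. We estimate the probability of one set $\mathcal A(t,q,y)$.

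Let $v_i$ be the Gram–Schmidt unit vectors of the $y_i$, and let $d_i$ be the distance from $y_i$ to the span of its predecessors. Condition on $Av_1,\dots,Av_{i-1}$. This determines $y_i$, $v_i$, $d_i$ and the next input. By rotation invariance, $Av_i$ is still $N(0,\sigma^2I/n)$.

Consequently $d_{i+1}/d_i$ is the norm of a shifted Gaussian in dimension $k=n-i$, and it is almost surely positive. Bounding the density by its maximum gives
$$\Pr\Big(\frac{d_{i+1}}{\sigma d_i}\le\rho\ \Big|\ \text{past}\Big)\le\frac{(n/2)^{k/2}}{\Gamma(k/2+1)}\rho^k\le e^{n/2}\rho^k,$$
where $\Gamma$ is Euler's function. So $Z_i=e^{n/2}(d_{i+1}/\sigma d_i)^{n-i}$ satisfies $\Pr(Z_i\le z\mid\text{past})\le z$. Therefore
$$\mathbb E\big[Z_i^{-(1-1/n)}\mid\text{past}\big]\le n.$$

On $\mathcal A(t,q,y)$, the product of the $Z_i$ telescopes:
$$\prod_{i=1}^{n-1}Z_i=\Big(\frac e\sigma\Big)^{n(n-1)/2}\prod_{i=2}^n\frac{d_i}{d_1}\le\Big(\frac{11}M\Big)^{n(n-1)/2}(4G)^{n-1}.$$
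Markov's inequality yields
$$\Pr(\mathcal A(t,q,y))\le n^{n-1}(4G)^n(11/M)^{(n-1)^2/2}.$$
A union bound and Fatou's lemma now give
$$\tfrac12\le2^S(9G)^nn^{n-1}(4G)^n(11/M)^{(n-1)^2/2},$$
which implies (6). □

### 4.2 Half a Model Suffices at Polynomial Gain

The factor $1/2$ in (6) is sharp, because many large matrices are stable. Call $E$ *$\kappa$-good* if there is a matrix $Y$ with $\|Y\|\|Y^{-1}\|\le\kappa$ such that all singular values of $YEY^{-1}$ lie in $[1/4,1/2]$.

**Lemma 4.2.** *Fix $1\le k\le n$, and let $M$ exceed a constant depending only on $k$. Let $\kappa$ be the least power of two with $\kappa\ge2M^{k-1}$. There is a list of $J$ gains, each of norm at most $7M$, with*
$$\log_2J\le\frac{k+1}{2k}n^2\log_2M+C_kn(n+\log_2M),$$
*such that for every $A\in\mathcal B_M$ some listed $K$ makes $A+K$ $\kappa$-good.*

*Proof.* First let $n=kd$. View matrices as $k\times k$ arrays of $d\times d$ blocks, and let $\|\cdot\|_*$ be the largest spectral norm of a block. Then $\|\cdot\|_*\le\|\cdot\|\le k\|\cdot\|_*$.

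Let $N$ have identity blocks on the first block superdiagonal and zeros elsewhere. Let $X$ be strictly block lower triangular and $U$ strictly block upper triangular. Let $Z$ be supported on the last block row, with blocks $Z_1,\dots,Z_k$. The triple $p=(X,U,Z)$ consists of $k^2$ blocks, and we give it the norm $\|\cdot\|_*$ as well. Define
$$\Psi(p)=(I+X)(N+U+Z)(I+X)^{-1}.$$

Its derivative at zero is $p\mapsto XN-NX+U+Z$. For $j\le i<k$, block $(i,j)$ of this matrix is $X_{i,j-1}-X_{i+1,j}$, with $X_{i,0}=0$. If the matrix vanishes, induction on $j$ gives $X=0$, and then $U=Z=0$. So the derivative is invertible.

This derivative forms scalar combinations of blocks with coefficients independent of $d$, so its inverse has norm at most $C_k$. The second derivative of $\Psi$ is bounded by $C_k$ near zero. Hence there is $c=c(k)\le1/(6k)$ such that, on $\|p\|_*\le c$,
$$\|\Psi(p)-\Psi(p')\|_*\ge c\|p-p'\|_*,\qquad\|\Psi(p)\|\le2,\qquad\|I+X\|\|(I+X)^{-1}\|\le2.$$

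For $M\ge2/c$, this ball contains the set $\Omega$ defined by
$$\|X\|_*\le c,\qquad\|U\|_*\le c,\qquad\|M^{k-j+1}Z_j-\delta_{j1}I\|\le c\quad(1\le j\le k).$$
Put $\mathcal E=\frac38M\Psi(\Omega)$, a subset of $\mathcal B_M$.

Let $\Sigma=\mathrm{diag}(MI,\dots,M^kI)$. On $\Omega$, the matrix $\Sigma M(N+U+Z)\Sigma^{-1}$ differs from a cyclic block permutation by at most $c$ in each block, hence by at most $1/6$ in norm. So for each $E\in\mathcal E$, the matrix $Y=\Sigma(I+X)^{-1}$ has condition number at most $\kappa$, and $YEY^{-1}$ has singular values in $[5/16,7/16]$. Every matrix within $1/(16\kappa)$ of $\mathcal E$ is therefore $\kappa$-good.

The volume of $\Omega$ is $c^{n^2}M^{-d^2k(k+1)/2}$ times that of the unit $\|\cdot\|_*$-ball, and that ball contains $\mathcal B_1$. The map $\Psi$ is injective on $\Omega$, with Jacobian at least $c^{n^2}$ in absolute value. Thus
$$\eta:=\frac{\mathrm{vol}\,\mathcal E}{\mathrm{vol}\,\mathcal B_{2M}}\ge\Big(\frac{3c^2}{16}\Big)^{n^2}M^{-\frac{k+1}{2k}n^2}.$$

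Take a $1/(32\kappa)$-net of $\mathcal B_M$ with $N_0\le(1+64\kappa M)^{n^2}$ points. For each net point $A$, a uniform $K\in\mathcal B_{2M}$ has $A+K\in\mathcal E$ with probability $\eta$. By a union bound, some list of $\lceil(1+\ln N_0)/\eta\rceil$ gains serves every net point, and hence every plant.

For general $n$, apply this construction to the leading block of size $k\lfloor n/k\rfloor$. At most $2kn$ entries remain. Choose the corresponding entries of $K$ from a grid of spacing $1/(32\kappa n)$, so that they cancel the off-diagonal blocks of $A$ and turn its trailing block into $\frac38I$. The additional error has norm at most $1/(32\kappa)$, and we replace $Y$ by $\mathrm{diag}(Y,\|Y\|I)$. This adds at most $C_kn\log_2(nM)$ to $\log_2J$. □

**Theorem 4.3.** *For $1\le k\le n$ and $M\ge2$,*
$$S^*\big(n,M,C_kM^{5(k-1)}\big)\le\frac{k+1}{2k}n^2\log_2M+C_kn(n+\log_2M).$$

*Proof.* Increasing $M$ to the constant required by Lemma 4.2 only changes $C_k$. We search through its list, using a test that needs little memory. Put
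$$H=\log_2(8\kappa),\qquad\varrho=256\kappa^4,\qquad a=\lceil\log_2(9M)\rceil,$$
and define the level $\ell(x)=\lceil\log_2\max(1,\|x\|/\varrho)\rceil$.

The controller uses the current gain for a window of up to $H$ steps, starting at some time $\tau$. Let $\Delta_i=\ell(x_{\tau+i})-\ell(x_\tau)$. For every listed gain, $\Delta_i\le aH$. The controller stores $\ell(x_\tau)$ modulo $(a+3)H+1$ and computes the representative $\tilde\Delta_i\in[-3H,aH]$ of $\Delta_i$. Always $\Delta_i\le\tilde\Delta_i$, with equality when $\Delta_i\ge-3H$.

The window *passes* if both of the following hold:

- $\tilde\Delta_i\le H$ for all $i\le H$;
- $\tilde\Delta_H\le-1$ or $\ell(x_{\tau+H})=0$.

As soon as a test fails, the controller moves to the next gain and opens a new window. After a pass it opens a new window with the same gain.

If $A+K$ is $\kappa$-good, then
$$\kappa^{-1}4^{-i}\|x_\tau\|-2\kappa\le\|x_{\tau+i}\|\le\kappa2^{-i}\|x_\tau\|+2\kappa.$$
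The upper bound gives $\Delta_i\le H$ and $\ell(x_{\tau+H})\le\max(\ell(x_\tau)-1,0)$. If $\ell(x_\tau)\ge1$, the lower bound gives $\|x_{\tau+i}\|\ge\|x_\tau\|/(128\kappa^3)$, so $\Delta_i\ge-3H$. If $\ell(x_\tau)=0$, then $\Delta_i\ge0$. Thus a good gain always passes.

Switching therefore stops, and all later windows pass. Since $\Delta_i\le\tilde\Delta_i$, the level at the start of a window falls to zero and stays there. Thereafter $\|x_t\|\le2^H\varrho=2048\kappa^5$. The number of memory states is $O(JaH^2)$. □

### 4.3 A Small Fraction Suffices at Exponential Gain

Bound (6) becomes empty once the gain exceeds about $M^{n/4}$. We show that the need for a fixed fraction of the model really does end at gains $M^{\Theta(n)}$. The controller gives the plant a real, well-separated spectrum. It then learns a few eigenvalues by Prony's method, cancels their modes, and forgets them.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. For each integer $m\ge2$ there is $M_m$ such that, whenever $n\ge m$ and $M\ge\max(n,M_m)$,*
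$$S^*\big(n,M,M^{Cm^2n}\big)\le C\,\frac{n^2}{m}\log_2M.$$

*Proof.* **The modes.** Let $b$ be the least power of two with $b\ge100n^2M$, so $\log b=O(\log M)$. Split $\{1,\dots,n\}$ into nonempty groups $I_1,\dots,I_m$ of size at most $k=\lceil n/m\rceil$. Put
$$\mu_i=gb^2+b(1+i/n)\quad(i\in I_g),\qquad F=A+\mathrm{diag}(\mu).$$

The $\mu_i$ are at least $100nM$ apart. Every eigenvalue of a diagonal matrix perturbed by a matrix of norm at most $M$ is within $M$ of a diagonal entry (Bauer & Fike, 1960). By continuity, exactly one eigenvalue $\lambda_i$ of $F$ lies within $M$ of each $\mu_i$. By conjugate symmetry it is real.

Thus $\theta_i=\lambda_i/b^2$ lies in the known interval
$$\Theta_i=b^{-2}[\mu_i-M,\mu_i+M]\subset[g+1/b,\ g+3/b].$$
These intervals are at least $b^{-2}$ apart.

An eigenvector $v_i$ satisfies $(\lambda_i-\mu_j)(v_i)_j=(Av_i)_j$. We may therefore normalize its $i$th coordinate to $1$, and then
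$$\|v_i-e_i\|\le\frac{M}{b/n-2M}\le\frac1{99n}.$$
Let $V=[v_1,\dots,v_n]$, so $\|V-I\|\le1/(99\sqrt n)$. Define $\alpha_i(x)=(\mathbf 1^\top v_i)(V^{-1}x)_i$. Then
$$\sum_i\alpha_i(x)=\mathbf 1^\top x,\qquad\tfrac12\|x\|\le\|\alpha(x)\|\le2\|x\|,\qquad0.97\le\alpha_i(\mathbf 1)\le1.03.$$

**The controller.** Put $p=12n$, $R=14m^2$ and $r_0=b^{4nR}$. A cycle begins with the input $r\mathbf 1$, where $r$ is the least power of two with $r\ge\max(b\|x\|,r_0)$. After this step, every $\alpha_i$ lies in $[r/2,2r]$.

All other steps are *shifts* $u=\mathrm{diag}(\mu)x-b^2sx$. After $t$ shifts, define the amplitudes $a_i=\alpha_i(x)/(rb^{2t})$. A shift multiplies $a_i$ by $\theta_i-s$, up to noise. The schedule is as follows.

1. For $g=1,\dots,m$, apply the shift $s=g$ exactly $(g-1)p$ times.
2. For $g=1,\dots,m$, with $\delta_g=b^{-gp+2n}$:
   - Apply $s=0$ for $2k$ steps. Before each, record $\sum_ia_i=\mathbf 1^\top x/(rb^{2t})$ to accuracy $\delta_g/2$. Call the records $y_0,\dots,y_{2k-1}$.
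   - By a fixed rule, choose $\hat\theta_i\in\Theta_i$ and $\hat a_i\in\mathbb R$ for $i\in I_g$ such that $|y_j-\sum_{i\in I_g}\hat a_i\hat\theta_i^j|\le\delta_g$ for all $j$.
   - For each $i\in I_g$, apply $s=\hat\theta_i$ exactly $R$ times. Then discard the records.

The number of shifts is $L\le6nm^2+nR=20nm^2$. Choose $M_m$ so that $4(2m)^L\le b^n$.

**The amplitudes.** Let $a_i^0$ be the amplitudes obtained with the same shifts and no noise after the first step of the cycle. Every multiplier has modulus at most $2m$, so
$$|a_i-a_i^0|\le2L(2m)^L/r\le b^{-3nR}.$$
For $i\in I_g$, the shift $s=g$ has multiplier in $[1/b,3/b]$. The shift $0$, and every shift belonging to another group, has multiplier of modulus in $[1/2,2m]$. Hence after stage 1,
$$b^{-(g-1)p-n}\le|a_i^0|\le b^{-(g-1)p+n}\qquad(i\in I_g).\tag{7}$$
The upper bound lasts throughout the cycle. The lower bound lasts until the estimates for group $g$ are applied.

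We prove by induction on $g$ that
$$|\theta_i-\hat\theta_i|\le b^{-3n}\qquad(i\in I_g).\tag{8}$$
Once these estimates have been applied, (8) gives $|a_i^0|\le b^{-3nR+n}$ for the rest of the cycle.

While group $g$ is recorded, earlier groups obey this last bound and later groups obey (7). Since $3nR\ge mp$, these groups and the noise contribute at most $2nb^{-gp+n}\le\delta_g/2$. The true $\theta_i$, with the amplitudes $a_i^0$ at the start of the recording, therefore fit the records within $\delta_g$. In particular, a fit exists.

Fix $i\in I_g$ and let
$$f(z)=(z-\hat\theta_i)\prod_{l\in I_g\setminus\{i\}}(z-\theta_l)(z-\hat\theta_l).$$
Its degree is below $2k$, and its coefficients have absolute sum at most $(1+2m)^{2k}\le b^n$. The true sequence and the fitted sequence differ by at most $2\delta_g$ in each entry. Pairing their difference with the coefficients of $f$ removes all terms but one:
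$$|a_i^0f(\theta_i)|\le2\delta_gb^n.$$
Separation of the intervals gives $|f(\theta_i)|\ge|\theta_i-\hat\theta_i|\,b^{-4n}$. With (7), we obtain $|\theta_i-\hat\theta_i|\le2b^{-p+8n}\le b^{-3n}$. This proves (8).

**The gain.** At the end of a cycle,
$$\|x\|\le4\sqrt n\,r\,b^{2L-3nR+n}\le r/(4b).$$
The next value of $r$ is thus at most $\max(r/2,r_0)$. Eventually $r=r_0$ in every cycle, and then $\|x_t\|\le b^{2L+2n}r_0=M^{O(m^2n)}$.

**The memory.** Each of the $2k$ records is at most $2nb^{-(g-1)p+n}$ in magnitude, and so takes $O(n\log b)$ bits. The estimates are functions of the records and need no further storage. At recording times, (7) and the noise bound give
$$b^{-mp}\le\|x\|/r\le b^{2L+2n}.$$
Hence $r$ can be recovered from $x$ and the residue of $\log_2r$ modulo an integer of size $O(L\log b)$. Including a step counter, the total is $O(kn\log b)=O(n^2m^{-1}\log M)$ bits. □

### 4.4 The Tradeoff

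**Theorem 4.5.** *There are absolute constants $G_0$ and $C$ with the following properties. Under Assumptions 1 and 2, with a known noise bound, let $n\to\infty$, $M=M(n)\ge n$, and $G=M^{\gamma(n)}\ge G_0$. Then*
$$\frac{S^*(n,M,G)}{n^2\log_2M}\longrightarrow\begin{cases}1&\text{if }\gamma\to0,\\[2pt]1/2&\text{if }\gamma\to\infty\text{ and }\gamma/n\to0,\\[2pt]0&\text{if }\gamma/n\to\infty.\end{cases}$$
*Moreover, $S^*(n,M,M^\gamma)=1$ whenever $M\ge n\ge2$ and $\gamma\ge Cn^2$.*

*Proof.* The first limit follows from (5) and Theorem 4.3 with $k=1$.

In the second case, (6) gives a lower limit of at least $1/2$. Theorem 4.3 eventually applies for each fixed $k$, so the upper limit is at most $(k+1)/(2k)$ for every $k$.

In the third case, Theorem 4.4 eventually applies for each fixed $m$, so the upper limit is $O(1/m)$ for every $m$.

The last assertion combines Theorem 3.4 with Proposition 3.5. □

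These results do not determine the transition curves at $\gamma\asymp1$ and $\gamma\asymp n$. They place the least $\gamma$ at which one bit suffices between $(1/4-o(1))n$ and $O(n^2)$, without locating it further. The controllers of Section 4 are not claimed to be computationally efficient, and the transient of the one in Theorem 4.3 may be very large. Our upper bounds do not cover an unknown input matrix or an underactuated plant.

## References

B. D. O. Anderson, T. S. Brinsmead, F. De Bruyne, J. Hespanha, D. Liberzon, and A. S. Morse. Multiple model adaptive control. Part 1: Finite controller coverings. *International Journal of Robust and Nonlinear Control*, 10, 2000.

Anonymous. Learning to control on the fly. Manuscript under double-blind review, n.d.

F. L. Bauer and C. T. Fike. Norms and exclusion theorems. *Numerische Mathematik*, 2, 1960.

T. Berger, A. Ilchmann, and E. P. Ryan. Some remarks on positive/negative feedback. arXiv:2512.09474, 2025.

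X. Chen and E. Hazan. Black-box control for linear dynamical systems. In *Conference on Learning Theory*, 2021.

X. Chen, U. Ghai, E. Hazan, and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

R. C. Conant and W. R. Ashby. Every good regulator of a system must be a model of that system. *International Journal of Systems Science*, 1, 1970.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Transactions on Automatic Control*, 31, 1986.

D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

D. Ho, H. M. Le, J. C. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. In *International Conference on Artificial Intelligence and Statistics*, 2021.

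B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6, 1985.

G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43, 2004.

L. Peshkin, N. Meuleau, and L. P. Kaelbling. Learning policies with external memory. In *International Conference on Machine Learning*, 1999.

Y. Ran-Milo, A. Assos, and E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6, 1968.

S. Yao. Universal stabilization with six records. arXiv:2611.33762, 2026.

X. Zeng, N. Ozay, and M. Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.
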